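\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Secretary Problem with Shortlists on Representable Matchoids:\\
Ratio $1/2$ for Additive Objectives,\\ Polynomial Decay for Submodular Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
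In the secretary problem with shortlists, items arrive in random order. The algorithm irrevocably puts some of them on a shortlist, and it receives the value of the best feasible subset of that list. For a $p$-matchoid of rank $k$, the known ratios with shortlists of size $O(k)$ are of order $1/p$. We ask whether this loss is forced by the online decisions, and we place no limit on computation.

First we consider additive objectives on $p$-matchoids whose matroids are representable over a common finite field, such as hypergraph matchings. For all fixed $p$ and $\epsilon$, we achieve competitive ratio $1/2-\epsilon$ with a shortlist of size $O(k)$. The algorithm takes exponential time. The constant $1/2$ is optimal for this class as $p$ grows: even a shortlist of size $k^{1+\Omega(1/\log\log k)}$ cannot give more than $1/2+p^{-\Omega(1)}$.

Next we show that monotone submodular objectives behave differently. Already for matchings in hypergraphs with edges of size at most $p$, the ratio is at most $p^{-\Omega(1)}$, even with a shortlist of size $e^{k/p}$. Both impossibility results are unconditional.
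\end{abstract}

\section{Introduction}

The \emph{secretary problem} asks for the best of $n$ items that are inspected one by one in random order, when each decision is final~\cite{dynkin}. In its combinatorial versions the algorithm selects a set of items. The set may be subject to a cardinality constraint~\cite{kleinberg} or a matroid constraint~\cite{bik}, and its value may be additive or submodular~\cite{bhz,grst}.

Agrawal, Shadravan and Stein~\cite{ass} proposed to postpone a part of the decision. Their algorithm keeps a \emph{shortlist} and chooses its solution from that list after the last arrival. With a list of size $O_\epsilon(k)$ they obtained the ratio $1-1/e-\epsilon$ for choosing $k$ items under a monotone submodular objective. Shadravan~\cite{shadravan} made the dependence on $1/\epsilon$ polynomial and carried the model over to matroids and $p$-matchoids. For a $p$-matchoid of rank $k$, his ratio is $\frac{1}{p+1}(1-e^{-(p+1)}-\epsilon)$, again with $O_\epsilon(k)$ items.

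The evidence given in~\cite{shadravan} that a ratio near $1/p$ is the right one comes from offline optimization. The greedy algorithm achieves $1/(p+1)$, and $p$-set packing is NP-hard to approximate within a factor of order $p/\log p$~\cite{hss}. These facts concern the difficulty of \emph{finding} a good solution. They do not say whether a short list can \emph{contain} one.

\paragraph{The shortlist model.}
The model separates two tasks: rejecting almost all items on arrival, and optimizing over the few that remain. More computation can improve the second task, but it cannot bring back a rejected item. We study the loss caused by the first task. Must it grow with $p$? For representable matchoids the answer is no when the objective is additive, and yes when it is submodular.

\subsection{Problem definition}\label{sec:def}

A \emph{$p$-matchoid} on a finite set $\cN$ is a family of matroids on subsets $\cN_i\subseteq\cN$ such that each item belongs to at most $p$ of the $\cN_i$. A set $S$ is \emph{feasible} if every $S\cap\cN_i$ is independent in its matroid. The \emph{rank} $k$ is the largest size of a feasible set.

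We call the matchoid \emph{representable} if all its matroids are representable over one finite field, and \emph{binary} if that field is $\F_2$. Any combination of uniform, partition, laminar, transversal and graphic matroids is representable. In particular, the matchings of a hypergraph with edges of size at most $p$ form a binary $p$-matchoid, with one matroid of rank one for each vertex.

As in~\cite{shadravan}, the constraint is given in advance. The items of an unknown set $\cU\subseteq\cN$, of known size $n$, arrive in uniformly random order. Each item is added to the shortlist $A$ on arrival or is lost. The algorithm may remember all arrived items and evaluate the objective $f$ on them. We put
\[
\ALG=\Ex\Big[\max_{S\subseteq A\text{ feasible}}f(S)\Big],
\qquad
\OPT=f(S^*)=\max_{S\subseteq\cU\text{ feasible}}f(S).
\]
The algorithm has \emph{competitive ratio $\alpha$ with a shortlist of size $\eta$} if $|A|\le\eta$ always, and $\ALG\ge\alpha\,\OPT$ on every input. The objective is \emph{additive} if $f(S)=w(S)=\sum_{x\in S}w(x)$ for weights $w(x)\ge0$. Running time and working memory are not restricted.

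\subsection{Related Work}

For a cardinality constraint with large $k$, Abdi, Banihashem, Hajiaghayi and Mittal~\cite{abhm} have shown that the ratio $1-1/e$ can be approached without a shortlist.

For $p$-matchoids, recent progress has been in the related model of random-order streams with near-linear memory. Buchbinder, Feldman, Liu and Sarkar~\cite{bfls} obtain $1/p-\epsilon$ for additive objectives and $1/(p+1)-\epsilon$ for submodular ones, using exhaustive search on the stored items. Aggarwal~\cite{aggarwal} obtains $1/p-\epsilon$ in polynomial time, and slightly more than $1/(p+1)$ for monotone submodular objectives. He also proves that $1/p$ is optimal for additive objectives when a streaming algorithm sees the constraint only through a single feasibility oracle. That bound does not apply here, since our matroids are given and only the shortlist is limited. For matchings in graphs, Farhadi, Hajiaghayi and Mahdavi~\cite{fhm} obtain $1-\epsilon$ in one random-order pass, using matching duality and short augmenting paths.

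With much more storage, additive objectives can be optimized exactly. Representative sets~\cite{lovasz,marx} keep $k^{O(p)}$ items in the representable case, and Huang and Ward~\cite{hw} keep a number exponential in $k$ for general matchoids. To our knowledge, no ratio of larger order than $1/p$ was known for near-linear shortlists, even for hypergraph matchings and with unlimited time.

The work closest to our method is a recent offline sparsification of set packing~\cite{canonical}. It observes that every part of the lexicographically first packing is itself lexicographically first among its possible replacements. It then uses representative families to place the packing inside one of a few small instances. Lemmas~\ref{lem:count} and~\ref{lem:opt} are a weighted, linear-algebraic form of that observation. In our setting the small instance must be chosen before its items are seen, and we can afford only one such instance. The sources of our other tools are named where we use them.

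\subsection{Our Results}

\begin{theorem}\label{thm:alg}
For every $p\ge1$ and $\epsilon\in(0,1/2)$, there is an algorithm for additive objectives on representable $p$-matchoids of rank $k$ that has competitive ratio $1/2-\epsilon$ with a shortlist of size $(p/\epsilon)^{O(p/\epsilon)}\,k$.
\end{theorem}

Thus $p$ affects only the constant in the size of the shortlist. The algorithm uses exhaustive search. For large $p$, some superpolynomial step is needed to output a solution of this quality, unless $\mathrm{NP}\subseteq\mathrm{BPP}$~\cite{hss}. The constant $1/2$ cannot be improved.

\begin{theorem}\label{thm:half}
There is a constant $c>0$ such that, for every large enough $p$ and infinitely many $k$, some binary $p$-matchoid of rank $k$ has the following property. Even for unit weights, no algorithm with a shortlist of size $k^{1+c/\log\log k}$ has competitive ratio above $1/2+p^{-c}$.
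\end{theorem}

For submodular objectives no constant is possible, even with far longer lists.

\begin{theorem}\label{thm:sub}
There is a constant $c>0$ such that, for every large enough $p$ and infinitely many $k$, there are a hypergraph matching constraint of rank $k$, with edges of size at most $p$, and a monotone submodular function $f$ with $f(\emptyset)=0$ that have the following property. No algorithm with a shortlist of size $e^{k/p}$ has competitive ratio above $p^{-c}$, even if it knows $f$ in advance.
\end{theorem}

Consider representable $p$-matchoids and shortlists of linear size. As $p\to\infty$, the optimal ratio for additive objectives tends to exactly $1/2$. By Theorem~\ref{thm:sub} and~\cite{shadravan}, the optimal ratio for monotone submodular objectives is $p^{-\Theta(1)}$. Some submodular objectives do inherit a ratio independent of $p$.

\begin{cor}
On representable $p$-matchoids, a shortlist of size $O_{p,\epsilon}(k)$ gives ratio $(1-\chi)(1/2-\epsilon)$ for normalized monotone submodular functions of total curvature $\chi$. It gives ratio $1/2-\epsilon$ for a weighted rank function of a given matroid that is representable over the same field.
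\end{cor}
\begin{proof}
In the first case use $w(x)=f(\{x\})$, for which $(1-\chi)w(S)\le f(S)\le w(S)$. In the second case add the matroid to the constraint and use the underlying weights.
\end{proof}

We do not know whether Theorem~\ref{thm:alg} holds without representability, or whether $1/2$ is also the limit for hypergraph matchings alone. The best exponent in Theorem~\ref{thm:sub} is also open.

\section{Preliminaries}

We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. We may assume that items have independent uniform arrival times in $[0,1]$: the algorithm draws $n$ such numbers and assigns them to the arrivals in increasing order.

Our algorithms ignore items that are infeasible on their own. Fix representations of the matroids and take the direct sum of their ambient spaces. An item $x$ has one vector for each matroid that contains it. Add private coordinate vectors until it has exactly $p$, and let $V_x$ be their span. With $V_S=\sum_{x\in S}V_x$,
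\[
S\text{ is feasible}\iff \dim V_S=p|S|.
\]

\begin{lemma}\label{lem:exchange}
If $S$ and $S'$ are disjoint feasible sets, then $S\cup S'$ becomes feasible after deleting at most $p|S|$ items of $S'$.
\end{lemma}
\begin{proof}
Extend the $p|S|$ vectors of $S$ to a basis of $V_S+V_{S'}$ using vectors of $S'$. The basis has at least $p|S'|$ members, so at most $p|S|$ vectors of $S'$ are unused. Delete the items that have an unused vector.
\end{proof}

The next lemma is the skew version of the two families theorem for subspaces.

\begin{lemma}[\cite{lovasz,frankl}; see~\cite{babaifrankl}]\label{lem:skew}
Let $P_1,\dots,P_m$ and $B_1,\dots,B_m$ be subspaces of a vector space over any field, with $\dim P_i=a$ and $\dim B_i\le b$. If $P_i\cap B_i=\{0\}$ for all $i$, and $P_i\cap B_j\ne\{0\}$ for all $i<j$, then $m\le\binom{a+b}{a}$.
\end{lemma}

For an integer $\kappa\ge1$, let $v_\kappa(Y)$ be the largest weight of a feasible subset of $Y$ with at most $\kappa$ items.

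\begin{lemma}\label{lem:split}
Suppose that the weights lie in $[0,1]$, and let $0<\xi\le1$. Let $(\Phi_H)_{H\in\cH}$ be a nonempty family of subsets of a set $Y$, with $\ln|\cH|\le\xi^2\kappa$. Split $Y$ into $Y_1$ and $Y_2$ by independent fair coins. Then
\[
\Ex\max_{H\in\cH}\big(v_\kappa(\Phi_H\cap Y_1)-v_\kappa(\Phi_H\cap Y_2)\big)\le4\xi\kappa .
\]
\end{lemma}
\begin{proof}
Let $Q_{H,i}=v_\kappa(\Phi_H\cap Y_i)$. Its mean $\mu_H\le\kappa$ is the same for $i=1,2$. Removing an item from $Y_i$ lowers $Q_{H,i}$ by at most its weight, and not at all if the item is outside a fixed optimal set. So each decrease is in $[0,1]$, and the decreases sum to at most $Q_{H,i}$. The inequality of Boucheron, Lugosi and Massart~\cite{blm} for such self-bounding functions gives
\[
\ln\Ex\, e^{\lambda(Q_{H,i}-\mu_H)}\le(e^\lambda-\lambda-1)\mu_H\le\lambda^2\kappa
\qquad(|\lambda|\le1).
\]
With $\lambda=\xi$, Jensen's inequality yields $\Ex\max_H(Q_{H,1}-\mu_H)\le(\ln|\cH|+\xi^2\kappa)/\xi\le2\xi\kappa$. With $\lambda=-\xi$, the same bound holds for $\Ex\max_H(\mu_H-Q_{H,2})$.
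\end{proof}

The impossibility results use three known constructions. A \emph{test} for strings chooses some positions at random, nonadaptively, reads them, and accepts or rejects. All implicit constants in the next three lemmas are absolute.

\begin{lemma}[Ruzsa--Szemer\'edi graphs~\cite{flnrrs}]\label{lem:rs}
For infinitely many $N$ there is a graph on $N$ vertices whose edges are partitioned into $N^{\Omega(1/\log\log N)}$ induced matchings, all of the same size $\Omega(N)$.
\end{lemma}

\begin{lemma}[Assignment testers~\cite{dinur}; see also~\cite{bghsv,dr}]\label{lem:pcpp}
For every satisfiable Boolean circuit of size $s$ there is a test that reads $O(1)$ bits of a pair $(u,\pi)$, where $u$ is an input to the circuit and $\pi$ is a string of $s^{O(1)}$ bits. For each satisfying $u$, some $\pi$ makes the test always accept. If $u$ is at relative distance $\theta$ from the satisfying inputs, then for every $\pi$ the test rejects with probability $\Omega(\theta)$.
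\end{lemma}

\begin{lemma}[Good locally testable codes~\cite{dellm,pk}]\label{lem:ltc}
There are constants $\rho,d\in(0,1)$ such that for infinitely many $\ell$ there is a code in $\{0,1\}^\ell$ with at least $2^{\rho\ell}$ codewords and relative distance at least $d$. It has a test that reads $O(1)$ bits, always accepts codewords, and rejects a string at relative distance $\theta$ from the code with probability $\Omega(\theta)$.
\end{lemma}

\section{Matchoid Constraints: Bounded Weights}\label{sec:bounded}

In this section the items of a fixed set $G$ arrive, and their weights lie in $[0,1]$. The algorithm is given an integer $\kappa\ge1$ and an accuracy $\xi\in(0,1/2]$. We write $v=v_\kappa$.

\begin{prop}\label{prop:bounded}
On a representable $p$-matchoid, Algorithm~\ref{alg:bounded} builds a shortlist $A$ of size at most $(p/\xi)^{O(p)}\kappa$ with $\Ex\,v(A)\ge\frac12v(G)-10\xi\kappa$.
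\end{prop}

\subsection{Algorithm description}

The parameters are
\[
\delta=\frac{\xi^5}{4p^2},\qquad
\tau=\lceil\xi\delta\kappa\rceil,\qquad
L=\Big(\frac{e\kappa}{\tau}\Big)^p,\qquad
D=\frac{8L}{\xi\delta}.
\]
Note that $1\le\tau\le\kappa$ and $1<L\le(e/(\xi\delta))^p$. Hence $8/\xi\le D\le(p/\xi)^{O(p)}$.

Fix a linear order on $\cN$, independent of the arrivals. A set $T$ is \emph{better} than $T'$ if $w(T)>w(T')$, or if the weights are equal and the first item of $T\triangle T'$ lies in $T$. This is a total order on sets. It is preserved when a set disjoint from both $T$ and $T'$ is added to each.

\begin{definition}[Stable sets]
Let $Z\subseteq G$. A feasible set $T\subseteq Z$ with $|T|\le\kappa$ is \emph{stable in $Z$} if there is a subspace $B$ of dimension at most $p(\kappa-|T|)$ such that $T$ is the best member of
\[
\{T'\subseteq Z:\ T'\text{ is feasible},\ |T'|=|T|,\ V_{T'}\cap B=\{0\}\}.
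\]
Let $\deg_Z(T)$ be the number of sets that are stable in $Z$, have at most $\tau$ items, and contain $T$.
\end{definition}

We may replace $B$ by $B\cap V_Z$, so stability can be decided from the items of $Z$ alone. The empty set is always stable. The next definition follows the container method of Kleitman and Winston~\cite{kw}.

\begin{definition}[Fingerprint]
Let $H\subseteq Z$. Start with $T=\emptyset$. While some $x\in H\setminus T$ satisfies $\deg_Z(T+x)<\deg_Z(T)/L$, add the first such $x$, in the fixed order, to $T$. The final set is the \emph{fingerprint} $T(Z,H)$.
\end{definition}

\begin{definition}[Filter]
Let $X$ be the set of items that arrive by time $\delta$, and let $H\subseteq X$. The \emph{filter} $\Phi_H$ consists of the items $x\in G\setminus X$ such that
\[
\deg_Z(T+x)\ge\deg_Z(T)/L,\qquad\text{where } Z=X+x\text{ and }T=T(Z,H).
\]
\end{definition}

Whether $x\in\Phi_H$ depends only on $X$, $H$ and $x$, so it can be decided when $x$ arrives.

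\begin{algorithm}[ht]
\caption{\textbf{Bounded-Weights}$(\kappa,\xi)$}\label{alg:bounded}
\begin{algorithmic}[1]
\STATE Observe the set $X$ of items with times in $[0,\delta]$.
\STATE Let $\cH$ be the family of sets that are stable in $X$ and have at most $\delta\kappa/\xi$ items.
\STATE Observe the set $Y_1$ of items with times in $(\delta,\frac{1+\delta}{2}]$.
\STATE Call $H\in\cH$ \emph{admissible} if $|\Phi_H\cap Y_1|\le D\kappa$.
\STATE Let $\hat H$ be an admissible set maximizing $v(\Phi_H\cap Y_1)$, or $\hat H=\emptyset$ if there is none.
\STATE Among the remaining items $Y_2$, shortlist those in $\Phi_{\hat H}$, stopping after $\lfloor4D\kappa\rfloor$ of them.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

Let $O$ be the best feasible subset of $G$ with at most $\kappa$ items. It does not depend on the arrival times, and $w(O)=v(G)$.

\paragraph{Proof overview.}
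There are few stable sets, and every subset of $O$ is stable. From these two facts we deduce that the filter of $O\cap X$ has $O(\kappa)$ items and contains almost all of $O$. The algorithm does not know $O\cap X$, but it has at most $e^{\xi^2\kappa}$ candidates for this set, however large $G$ is. With so few candidates, a filter that does well on $Y_1$ also does well on $Y_2$. The factor $1/2$ is the price of this comparison.

\begin{lemma}\label{lem:count}
For every $Z\subseteq G$ and real $y\in(0,\kappa]$, at most $(e\kappa/y)^{py}$ sets with at most $y$ items are stable in $Z$. In particular, $\deg_Z(\emptyset)\le L^\tau$ and $\ln|\cH|\le\xi^2\kappa$.
\end{lemma}
\begin{proof}
List the stable sets of size $a$ from best to worst as $T_1,\dots,T_m$, with their subspaces $B_1,\dots,B_m$. Then $V_{T_i}\cap B_i=\{0\}$. For $i<j$ we have $V_{T_i}\cap B_j\ne\{0\}$, since otherwise $T_j$ would not be the best set for $B_j$. Lemma~\ref{lem:skew} gives $m\le\binom{p\kappa}{pa}$. Summing over $a\le y$ gives at most
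\[
\sum_{i\le py}\binom{p\kappa}{i}\le\Big(\frac{e\kappa}{y}\Big)^{py}.
\]
Taking $y=\tau$ bounds $\deg_Z(\emptyset)$. For $\cH$, take $y=u\kappa$ with $u=\delta/\xi$. Since $\ln(e/u)\le2/\sqrt u$, we get $\ln|\cH|\le2p\kappa\sqrt u=\xi^2\kappa$.
\end{proof}

\begin{lemma}\label{lem:opt}
For every $Z\subseteq G$, every subset of $O\cap Z$ is stable in $Z$.
\end{lemma}
\begin{proof}
Given $T\subseteq O\cap Z$, let $B=V_{O\setminus T}$. Then $\dim B\le p(\kappa-|T|)$ and $V_T\cap B=\{0\}$. Suppose that a better feasible set $T'\subseteq Z$ of the same size has $V_{T'}\cap B=\{0\}$. Then $T'$ is disjoint from $O\setminus T$. The union $T'\cup(O\setminus T)$ is feasible, has $|O|$ items, and is better than $O$. This contradicts the choice of $O$.
\end{proof}

Let $\Phi^*=\Phi_{O\cap X}$. We bound its errors by a leave-one-out argument, as is common in learning theory~\cite{hlw}. The argument uses a property that also underlies~\cite{ass,shadravan}: removing a candidate that was never selected does not change a greedy run.

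\begin{lemma}\label{lem:filter}
$\Ex|O\setminus(X\cup\Phi^*)|\le\xi\kappa$ and $\Ex|\Phi^*|\le\xi D\kappa$.
\end{lemma}
\begin{proof}
Fix $Z\subseteq G$. For $x\in Z$ let $T_x=T(Z,(O\cap Z)-x)$. Say that $x$ is \emph{accepted in $Z$} if $\deg_Z(T_x+x)\ge\deg_Z(T_x)/L$. An item $x\notin X$ lies in $\Phi^*$ exactly when it is accepted in $X+x$.

Let $T=T(Z,O\cap Z)$. We claim that $|T|\le\tau-1$. Otherwise, after $\tau$ steps of the fingerprint procedure we would have a $\tau$-item subset of $O\cap Z$ with degree less than $\deg_Z(\emptyset)/L^\tau\le1$. But this set is stable by Lemma~\ref{lem:opt}, so its degree is at least $1$. For the same reason, $\deg_Z(T)\ge1$.

If $x\notin T$, then $T_x=T$, because the two runs use the same degrees and make the same choices. This has two consequences.
\begin{itemize}
\item Every item of $(O\cap Z)\setminus T$ is accepted, by the stopping rule. So at most $\tau-1$ items of $O\cap Z$ are not accepted.
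\item At most $\tau L$ items of $Z\setminus O$ are accepted. Indeed, each has $\deg_Z(T+x)\ge\deg_Z(T)/L$, while $\sum_{x\in Z\setminus T}\deg_Z(T+x)\le\tau\deg_Z(T)$.
\end{itemize}

The set $X$ contains each item independently with probability $\delta$. Hence $\Pr[X=Z-x]=\frac{1-\delta}{\delta}\Pr[X=Z]$ for $x\in Z$, and every nonnegative function $\psi$ satisfies
\[
\Ex\sum_{x\in G\setminus X}\psi(X+x,x)=\frac{1-\delta}{\delta}\,\Ex\sum_{x\in X}\psi(X,x).
\]
Apply this to the indicators of the two kinds of error. We obtain $\Ex|O\setminus(X\cup\Phi^*)|\le(\tau-1)/\delta\le\xi\kappa$ and $\Ex|\Phi^*\setminus O|\le\tau L/\delta$. Finally, $\kappa+\tau L/\delta\le2\kappa L/\delta\le\xi D\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
The size bound holds by line 6. Let $\mathcal{E}$ be the event that $|O\cap X|\le\delta\kappa/\xi$ and $|\Phi^*|\le D\kappa$. By Markov's inequality and Lemma~\ref{lem:filter}, it fails with probability at most $2\xi$. On $\mathcal{E}$, the set $O\cap X$ belongs to $\cH$ by Lemma~\ref{lem:opt}, and it is admissible.

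Given $X$, the family $\cH$ and all filters are fixed, and $Y_1,Y_2$ split $G\setminus X$ by independent fair coins. Therefore
\[
\Ex\,w(O\cap\Phi^*\cap Y_1)=\tfrac12\Ex\,w(O\cap\Phi^*)\ge\tfrac12\big(w(O)-\delta\kappa-\xi\kappa\big)\ge\tfrac12w(O)-\xi\kappa .
\]
The weight on the left is always at most $\kappa$, and on $\mathcal{E}$ it is at most $v(\Phi_{\hat H}\cap Y_1)$. So $\Ex\,v(\Phi_{\hat H}\cap Y_1)\ge\frac12w(O)-3\xi\kappa$. Since $\hat H\in\cH$ always, Lemma~\ref{lem:split}, applied conditionally on $X$, gives
\[
\Ex\,v(\Phi_{\hat H}\cap Y_2)\ge\tfrac12w(O)-7\xi\kappa .
\]

It remains to account for the stopping rule in line 6. By a Chernoff bound, a set $H\in\cH$ with $|\Phi_H|>4D\kappa$ is admissible with conditional probability at most $e^{-D\kappa/4}$. The probability that any such set is admissible is at most $e^{\xi^2\kappa-2\kappa/\xi}\le e^{-1/\xi}\le\xi$. If none is admissible and $\mathcal{E}$ holds, then $A=\Phi_{\hat H}\cap Y_2$. The stopping rule therefore costs at most $3\xi\kappa$ in expectation.
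\end{proof}

\section{Matchoid Constraints: Arbitrary Weights}

We now prove Theorem~\ref{thm:alg}. Following Gupta and Peng~\cite{gp}, we split the weights into groups separated by large gaps. A short pilot sample then divides the shortlist among the groups.

\subsection{Algorithm description}

We prove the ratio $1/2-4\epsilon$ when $h=1/\epsilon$ is an integer at least $8$. The theorem follows by rescaling $\epsilon$. Put
\[
\Gamma=8p/\epsilon^3,\qquad \xi=\epsilon^3\Gamma^{-h}/40 .
\]
Choose $\sigma\in\{0,\dots,h-1\}$ uniformly. For $g\in\mathbb{Z}$ let
\[
W_g=\Gamma^{\sigma+gh},\qquad G_g=\{x\in\cU:\ \Gamma W_{g-1}\le w(x)<W_g\}.
\]
Items that lie in no group are ignored. An item of positive weight is ignored with probability $\epsilon$. Every $x\in G_{g'}$ satisfies
\begin{equation}\label{eq:gap}
\sum_{g<g'}W_g\le2W_{g'-1}\le\frac{2w(x)}{\Gamma}
\qquad\text{and}\qquad W_{g'}\le\Gamma^hw(x).
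\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{Matchoid Secretary with Shortlists}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Observe the set $P$ of items of $\bigcup_gG_g$ that arrive by time $\epsilon$.
\STATE Let $r_g$ be the largest size of a feasible subset of $P\cap G_g$.
\STATE Call $g$ \emph{active} if $r_g\ge1$ and $r_g\ge2r_{g'}$ for all $g'>g$. Call $g$ \emph{high} if $r_{g'}=0$ for all $g'\ge g$.
\STATE Shortlist the first $h^2$ items that belong to high groups.
\STATE In parallel, for each active $g$, run Algorithm~\ref{alg:bounded} on $G_g\setminus P$ with parameters $\kappa_g=2h^2r_g$ and $\xi$. Divide the weights by $W_g$, and rescale the times from $(\epsilon,1]$ to $(0,1]$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

The numbers $r_g$ of the active groups at least halve from one to the next, so they sum to at most $2k$. The shortlist $A$ therefore has size at most $h^2+(p/\xi)^{O(p)}\cdot4h^2k=(p/\epsilon)^{O(p/\epsilon)}k$. Let $\OPT_g$ be the largest weight of a feasible subset of $G_g$.

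\begin{lemma}\label{lem:merge}
If each $S_g\subseteq G_g$ is feasible, then $\bigcup_gS_g$ has a feasible subset of weight at least $(1-\epsilon)\sum_gw(S_g)$. In particular, $\sum_g\OPT_g\le2\,\OPT$.
\end{lemma}
\begin{proof}
Insert the sets from the heaviest group to the lightest, using Lemma~\ref{lem:exchange}. From $S_g$ we lose weight at most $pW_g\sum_{g'>g}|S_{g'}|$. By~\eqref{eq:gap}, the total loss is at most $(2p/\Gamma)\sum_{g'}w(S_{g'})$.
\end{proof}

\begin{lemma}\label{lem:budget}
$\displaystyle\Ex\Big[\sum_{g\text{ active}}v_{\kappa_g}(G_g\setminus P)+\sum_{g\text{ high}}w(S^*\cap G_g\cap A)\Big]\ge(1-5\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Let $n_g=|S^*\cap G_g|$. We delete five sets of items from $S^*$, each of expected weight at most $\epsilon\,\OPT$. The first two are the ignored items and the items of $P$.

Third, delete the groups with $n_g>h^2(r_g+1)$. Given $\sigma$, we have $r_g\ge|S^*\cap G_g\cap P|$, and the right side is binomial with parameters $n_g$ and $\epsilon$. Hence $\Ex[n_g/(r_g+1)\mid\sigma]\le h$, and each group is deleted with probability at most $\epsilon$.

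Fourth, delete all high groups if together they contain more than $h^2$ items. In that case the $h^2$ heaviest items of $\bigcup_gG_g$ all avoid $P$. This has probability at most $(1-\epsilon)^{h^2}\le\epsilon$.

Fifth, delete the remaining groups that are neither active nor high. For such a group $g$, some $g'>g$ has $r_g+1\le2r_{g'}$, so $w(S^*\cap G_g)\le2h^2r_{g'}W_g$. By~\eqref{eq:gap} and Lemma~\ref{lem:merge}, the deleted weight is at most
\[
2h^2\sum_{g'}r_{g'}\sum_{g<g'}W_g\le\frac{4h^2}{\Gamma}\sum_{g'}\OPT_{g'}\le\epsilon\,\OPT .
\]

What survives in an active group is a feasible subset of $G_g\setminus P$ with at most $h^2(r_g+1)\le\kappa_g$ items. What survives in a high group is on the shortlist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Condition on $\sigma$ and $P$. The other items of the groups have independent uniform times in $(\epsilon,1]$. By Proposition~\ref{prop:bounded}, for each active $g$ the shortlist contains a feasible subset of $G_g$ of expected weight at least $\frac12v_{\kappa_g}(G_g\setminus P)-10\xi\kappa_gW_g$. By~\eqref{eq:gap}, $r_gW_g\le\Gamma^h\OPT_g$, so the error terms sum to at most $40\xi h^2\Gamma^h\,\OPT=\epsilon\,\OPT$. Lemmas~\ref{lem:merge} and~\ref{lem:budget} now give
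\[
\ALG\ge(1-\epsilon)\Big(\frac{1-5\epsilon}{2}-\epsilon\Big)\OPT\ge\Big(\frac12-4\epsilon\Big)\OPT.\qedhere
\]
\end{proof}

\section{Impossibility Results}

Both constructions use hyperedges indexed by pairs $(j,t)\in[m]\times[k]$. We call $j$ the \emph{row} and $t$ the \emph{slot}. Each row is a matching of size $k$, and we arrange that mixing rows gains little. The algorithm must then guess a good row.

In each proof we give a distribution on inputs, so it suffices to consider deterministic algorithms. The terms $o(\cdot)$ refer to $k\to\infty$ with $\epsilon$ fixed.

\subsection{Enforcing consistency with small hyperedges}

The following lemma turns a test into a matching constraint. It is a form of the reduction of~\cite{fglss}, with the conflicts sparsified by expanders as in~\cite{trevisan}.

Let $\cV$ be a set of variables, let $c_1,\dots,c_m\in\{0,1\}^{\cV}$, and let $\cG\subseteq\{0,1\}^{\cV}$. Suppose that a test reads at most $q$ variables, always accepts each $c_j$, and rejects each string outside $\cG$ with probability at least $\theta\in(0,1]$. Let $\Pi$ be a set of \emph{ports}, each belonging to one variable, and let each pair $(j,t)$ have a set of ports $\Pi(j,t)\subseteq\Pi$. The pair \emph{agrees} with a string $z$ if $c_j(a)=z(a)$ for every variable $a$ that has a port in $\Pi(j,t)$.

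\begin{lemma}\label{lem:lock}
Let $\lambda\ge1$ and $\epsilon\in(0,1/2]$. Suppose that $|\cV|,|\Pi|\le\lambda k$, that $|\Pi(j,t)|\le\lambda$, and that $\Pi(j,1),\dots,\Pi(j,k)$ are disjoint for each $j$. Then there are hyperedges $E(j,t)$ of size $(q\lambda/(\theta\epsilon))^{O(1)}$ with the following properties.
\begin{enumerate}
\item[(a)] Each row is a matching. Two pairs with the same slot, or with a common port, have intersecting hyperedges.
\item[(b)] For every matching $S$ of more than $2\epsilon k$ pairs there is $z\in\cG$ such that at most $\epsilon k$ pairs of $S$ fail to agree with $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each slot $t$, draw $r=\lceil(\lambda+1)/(\theta\epsilon)\rceil$ independent runs of the test, and let $Q_t$ be the set of variables that they read. A fixed $z\notin\cG$ passes all runs in at least $\epsilon k$ slots with probability at most $2^ke^{-\theta r\epsilon k}<2^{-|\cV|}$. Fix runs for which no $z\notin\cG$ does so. A string that coincides with some $c_j$ on $Q_t$ passes all runs in slot $t$.

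For each $t$ and $a\in Q_t$, create a new port of $a$ and add it to $\Pi(j,t)$ for all $j$. With $\lambda'=\lambda+qr$, there are now at most $\lambda'k$ ports, and each pair has at most $\lambda'$. The port sets in a row remain disjoint.

Let $\beta=\epsilon/\lambda'$ and $\Delta=\lceil2/\beta^2\rceil$. For a variable with $M\ge1$ ports, draw $\Delta$ independent uniform permutations of them. Put an arc from each port to each of its images, omitting loops. Given two disjoint sets of more than $\beta M$ ports each, the probability that no arc leads from the first to the second is at most $e^{-\beta^2M\Delta}<4^{-M}$. So we can fix permutations for which such an arc always exists.

The vertices of the hypergraph are the slots, the ports, and two vertices $(\alpha,0)$ and $(\alpha,1)$ for each arc $\alpha$. The hyperedge $E(j,t)$ contains $t$ and all ports in $\Pi(j,t)$. For each such port, with variable $a$, it also contains $(\alpha,c_j(a))$ for every outgoing arc $\alpha$, and $(\alpha,1-c_j(a))$ for every incoming arc $\alpha$. Its size is at most $1+\lambda'(1+2\Delta)$. Two pairs in one row have different slots and ports, and they use different vertices of any arc between their ports. This proves (a).

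Let $S$ be a matching. Each port is used by at most one pair $(j,t)\in S$. If the port belongs to $a$, label it with $c_j(a)$. No arc $\alpha$ leads from a port labeled $0$ to a port labeled $1$, since two different pairs would then share $(\alpha,0)$. So for each variable $a$, one of the two labels appears on at most a $\beta$ fraction of its ports. Let $z(a)$ be the other label. At most $\beta\lambda'k=\epsilon k$ labels differ from $z$. Hence at most $\epsilon k$ pairs of $S$ fail to agree with $z$, even when the new ports are counted. If $|S|>2\epsilon k$, then $z$ passes all runs in more than $\epsilon k$ slots, so $z\in\cG$.
\end{proof}

\subsection{Additive objectives}

\paragraph{Proof overview.}
We first force every matching to lie almost entirely in one row. We then attach vectors to the items, so that one row has rank $k$ and all other rows have rank just above $k/2$. The two kinds of rows look alike until half of the input has passed.

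\begin{lemma}\label{lem:onerow}
There is an absolute constant $c_1>0$ with the following property. For every $\epsilon\in(0,1/2]$ and infinitely many $k$, there are hyperedges $E(j,t)$, $(j,t)\in[m]\times[k]$, of size $\epsilon^{-O(1)}$, with $k^{c_1/\log\log k}\le m\le k^2$. Each row is a matching. Every matching has at most $k$ pairs, and at most $2\epsilon k$ of them lie outside some single row.
\end{lemma}
\begin{proof}
Take the graph of Lemma~\ref{lem:rs}, with induced matchings $M_1,\dots,M_m$ of size $s=\Omega(N)$. Let $u_j\in\{0,1\}^N$ indicate the vertices covered by $M_j$. A circuit of size $N^{O(1)}$ accepts exactly $u_1,\dots,u_m$. Apply Lemma~\ref{lem:pcpp} to it. Let $\cV$ consist of the $N$ vertices and the positions of $\pi$. Let $c_j$ be $u_j$ followed by a string that makes the test accept. Let $\cG$ consist of the strings whose first $N$ bits differ from some $u_j$ in at most $\epsilon s$ places. Then $q=O(1)$ and $\theta=\Omega(\epsilon)$.

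Put $k=s|\cV|$. Since $N\le k\le N^{O(1)}$, the bounds on $m$ hold. Index the slots by $(b,i)\in[s]\times[|\cV|]$. A vertex $a$ has the ports $(a,i)$ for $i\in[|\cV|]$. In row $j$, the pair with slot $(b,i)$ gets the ports $(a,i)$ and $(a',i)$, where $aa'$ is the $b$-th edge of $M_j$. Apply Lemma~\ref{lem:lock} with $\lambda=N/s$, which is between $2$ and $O(1)$.

Let $S$ be a matching of more than $2\epsilon k$ pairs. Take $z$ from part (b), and let $u_{j_0}$ be the indicator close to it. Consider a pair of $S$ that agrees with $z$ and lies in a row $j\ne j_0$. Both ends of its edge have value $1$ in $z$. Since $M_{j_0}$ is induced, at least one end has value $0$ in $u_{j_0}$. So the pair uses a port of a vertex where $z$ and $u_{j_0}$ differ. There are at most $\epsilon s|\cV|=\epsilon k$ such ports, and each is used at most once. At most $\epsilon k$ further pairs fail to agree with $z$.
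\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Fix $\epsilon\le1/10$ and take the hypergraph of Lemma~\ref{lem:onerow}. The ground set consists of the triples $(j,t,y)$ with $y\in\F_2^k$. A set of triples is feasible if their hyperedges $E(j,t)$ are disjoint and, within each row, their vectors $y$ are linearly independent. This is a binary $\epsilon^{-O(1)}$-matchoid of rank $k$. All weights are $1$.

The input has one item $(j,t,y_{j,t})$ for each pair, so $n=mk$. Choose a row $j^*$ uniformly. Its vectors form a uniformly random ordered basis of $\F_2^k$, so $\OPT=k$. Independently for every other row, choose a uniformly random subspace of dimension $k'=\lceil(1/2+2\epsilon)k\rceil$, and draw the vectors of the row independently and uniformly from it.

The arrival order of the pairs is independent of $j^*$ and of the vectors. By Hoeffding's inequality, with probability $1-o(1)$ every row has between $(1/2-\epsilon)k$ and $(1/2+\epsilon)k$ pairs among the first $\lfloor n/2\rfloor$ arrivals. Fix such an order, and call these arrivals \emph{early}.

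Let $\mathcal{D}$ be the distribution in which the early vectors of each row form a uniformly random linearly independent sequence, independently across rows. Row $j^*$ has exactly this distribution. In any other row, the early vectors are dependent with probability at most $2^{(1/2+\epsilon)k-k'}\le2^{-\epsilon k}$. Conditioned on being independent they are uniform, because their distribution is invariant under invertible linear maps. So for each value of $j^*$, the early input is within total variation distance $m2^{-\epsilon k}=o(1)$ of $\mathcal{D}$.

Let $a_j\le k$ be the number of early items of row $j$ on the shortlist. Under $\mathcal{D}$ the input does not depend on $j^*$, and $\sum_ja_j\le\eta$. Hence, under the true distribution, $\Ex\,a_{j^*}\le\eta/m+o(k)$. This is $o(k)$ when $\eta\le k^{1+c/\log\log k}$ and $c<c_1$.

A feasible subset of the shortlist has at most $k'$ items in any row other than $j^*$, and at most $a_{j^*}+(1/2+\epsilon)k$ items in row $j^*$. By Lemma~\ref{lem:onerow}, its size is at most $2\epsilon k+k'+a_{j^*}$. The expected value of the algorithm is therefore at most $(1/2+5\epsilon)k$ for large $k$. For a given large $p$, we can take $\epsilon=p^{-\Omega(1)}$.
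\end{proof}

\subsection{Submodular objectives}

\paragraph{Proof overview.}
Babaioff, Immorlica and Kleinberg~\cite{bik} obtain a hard secretary instance from many mutually exclusive rows whose items are valuable independently with a small probability. Some row is very good, but its past says nothing about its future. To use this idea we need exponentially many rows, and Theorem~\ref{thm:alg} shows that a representable $p$-matchoid cannot keep so many rows apart by itself. We therefore divide the work. The constraint forces a solution to be consistent with one codeword. The objective then gives little value to items of other rows that are consistent with that codeword.

Fix an integer $h\ge2$, and put $\epsilon=1/h$ and $\gamma=\epsilon^3/4$. Let $c_1,\dots,c_m$ be the codewords of a long code from Lemma~\ref{lem:ltc}, and let $k=\lfloor\rho\ell/\log_2h\rfloor$. Then $m\ge h^k$, and $\ell\le\Lambda k$ for $\Lambda=2\rho^{-1}\log_2h$.

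\begin{lemma}\label{lem:keys}
For large $\ell$ there are sets $K_1,\dots,K_k\subseteq[\ell]$ and hyperedges $E(j,t)$ of size $h^{O(1)}$ with the following properties. Call the restriction of $c_j$ to $K_t$ the \emph{key} of row $j$ in slot $t$.
\begin{enumerate}
\item[(a)] Each row is a matching, and a matching uses each slot at most once.
\item[(b)] Two different rows have the same key in at most $\gamma k$ slots.
\item[(c)] For every matching $S$ there is a row $j_0$ such that, for all but at most $2\epsilon k$ pairs $(j,t)\in S$, rows $j$ and $j_0$ have the same key in slot $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form each $K_t$ from $b=\lceil3\Lambda/(d\gamma)\rceil$ independent uniform positions. Two rows have the same key in a slot with probability at most $e^{-db}$. So (b) fails with probability at most $4^\ell2^ke^{-db\gamma k}\le(2/e)^{3\Lambda k}=o(1)$.

Choose $\zeta=h^{-O(1)}$ with $\zeta\le\epsilon/(2b)$ and $\Lambda\zeta\ln(e/\zeta)\le\epsilon/12$. A fixed set of at most $\zeta\ell$ positions meets each $K_t$ with probability at most $\epsilon/2$. By a Chernoff bound, it meets more than $\epsilon k$ of them with probability at most $e^{-\epsilon k/6}$. There are at most $(e/\zeta)^{\zeta\ell}\le e^{\epsilon k/12}$ such sets. We can therefore fix the $K_t$ so that (b) holds and every such set meets at most $\epsilon k$ of them.

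Apply Lemma~\ref{lem:lock} with $\cV=[\ell]$ and with $\cG$ the set of strings within distance $\zeta\ell$ of a codeword, so that $\theta=\Omega(\zeta)$. Use the ports $\Pi(j,t)=\{(a,t):a\in K_t\}$ and $\lambda=b$. This gives the size bound and (a).

Part (c) is trivial if $|S|\le2\epsilon k$. Otherwise take $z$ from Lemma~\ref{lem:lock}(b), and let $c_{j_0}$ be a codeword within distance $\zeta\ell$ of $z$. At most $\epsilon k$ pairs of $S$ fail to agree with $z$, and $z$ differs from $c_{j_0}$ on at most $\epsilon k$ of the sets $K_t$.
\end{proof}

The ground set consists of the triples $(j,t,y)$ with $y\in\{0,1\}$. The triple has hyperedge $E(j,t)$, and it is \emph{live} if $y=1$. The matching constraint has rank $k$.

We now define the objective. For each slot and each possible key in that slot, take a separate copy of $[h]^m$ with the uniform measure of total mass $h$. Let $\nu$ be the resulting measure on the disjoint union of these copies. Let $\Omega(j,t)$ be the copy for the key of row $j$ in slot $t$. Let $R(j,t)\subseteq\Omega(j,t)$ consist of the points whose $j$-th coordinate is $1$. Then
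\begin{equation}\label{eq:overlap}
\nu(R(j,t))=1,\qquad \nu\big(R(j,t)\cap R(j',t)\big)\le\epsilon\quad\text{for }j\ne j'.
\end{equation}
For a set $S$ of items, let $R(S)$ be the union of the sets $R(j,t)$ over its live items. For a row $j$ and a set $J$ of rows, put
\[
F_j=\bigcup_{t}\big(\Omega(j,t)\setminus R(j,t)\big),\qquad F_J=\bigcup_{j\in J}F_j .
\]
The objective is
\[
f(S)=\min\Big\{k,\ \min_{|J|\le2h}\Psi(S,J)\Big\},
\qquad\text{where}\quad
\Psi(S,J)=\nu\big(R(S)\cup F_J\big)-\sum_{j\in J}\big(\nu(F_j)-\epsilon k\big).
\]
This adapts the truncated rank functions of Balcan and Harvey~\cite{bh}. Informally, $f$ measures the covered mass, except that each whole region $F_j$ is worth at most $\epsilon k$.

\begin{lemma}\label{lem:f}
The function $f$ is monotone and submodular, and $f(\emptyset)=0$. The set of all $k$ live items of a row has value $k$. If a feasible set $S$ has at most $s$ live items in every row, then $f(S)\le4\epsilon k+s$.
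\end{lemma}
\begin{proof}
By Lemma~\ref{lem:keys}(b), $\nu(F_j\cap F_{j'})\le h\gamma k=\epsilon^2k/4$ for $j\ne j'$. So for $|J|\le4h$,
\begin{equation}\label{eq:large}
\Psi(S,J)\ge\Psi(\emptyset,J)\ge\epsilon k|J|-\frac{|J|^2}{2}\cdot\frac{\epsilon^2k}{4}\ge\frac{\epsilon k|J|}{2}.
\end{equation}
Together with $\Psi(\emptyset,\emptyset)=0$, this gives $f(\emptyset)=0$. It also gives $\Psi(S,J)\ge k$ when $2h<|J|\le4h$. Hence $f(S)\le\Psi(S,J)$ whenever $|J|\le4h$. Monotonicity is clear.

Take two sets $S$ and $S'$. If one of them has value $k$, the submodular inequality follows from monotonicity and $f\le k$. Otherwise $f(S)=\Psi(S,J)$ and $f(S')=\Psi(S',J')$ with $|J|,|J'|\le2h$. As a function of the pair $(S,J)$, $\Psi$ is a coverage function minus an additive function. Therefore
\[
f(S)+f(S')\ge\Psi(S\cup S',J\cup J')+\Psi(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').
\]

Next let $S$ consist of the $k$ live items of row $j$. The set $R(S)$ has mass $k$ and avoids $F_j$. By Lemma~\ref{lem:keys}(b), it meets each other $F_{j'}$ in mass at most $\gamma k$. So for $|J|\le2h$, inequality~\eqref{eq:large} gives
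\[
\Psi(S,J)=\Psi(\emptyset,J)+\nu(R(S)\setminus F_J)\ge\epsilon k|J|/2+k-\gamma k|J|\ge k .
\]

Finally let $S$ be feasible, and take $j_0$ from Lemma~\ref{lem:keys}(c). Then
\[
f(S)\le\Psi(S,\{j_0\})=\epsilon k+\nu(R(S)\setminus F_{j_0}).
\]
The exceptional items in part (c) contribute at most $2\epsilon k$ to the last term, and the items of row $j_0$ contribute at most $s$. For any other live item, $\Omega(j,t)=\Omega(j_0,t)$, and so $R(j,t)\setminus F_{j_0}=R(j,t)\cap R(j_0,t)$. By~\eqref{eq:overlap}, these items contribute at most $\epsilon k$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The input has one item for each pair $(j,t)$, and each item is live independently with probability $\epsilon$. Since $m\ge h^k$, some row is entirely live with probability at least $1-1/e$. By Lemma~\ref{lem:f}, $\Ex\,\OPT\ge(1-1/e)k$.

Consider an algorithm with a shortlist of size at most $e^{\epsilon k/4}$, and fix the arrival order of the pairs. A row is \emph{opened} when one of its items is shortlisted for the first time. Given the history at that moment, the later items of the row are still live independently with probability $\epsilon$. More than $2\epsilon k$ of them are live with probability at most $e^{-\epsilon k/3}$. The probability that this happens for some opened row is at most
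\[
e^{-\epsilon k/3}\sum_j\Pr[\text{row $j$ is opened}]\le e^{-\epsilon k/12}.
\]
Otherwise the shortlist has at most $2\epsilon k+1$ live items in every row. By Lemma~\ref{lem:f}, the expected value of the algorithm is at most $6\epsilon k+1+ke^{-\epsilon k/12}$, which is at most $7\epsilon k$ for large $k$. Its competitive ratio is thus at most $7\epsilon/(1-1/e)\le12/h$.

The hyperedges have size at most $h^C$ for an absolute constant $C\ge3$. Given a large $p$, take $h=\lfloor p^{1/C}\rfloor$. Then $e^{k/p}\le e^{\epsilon k/4}$ and $12/h=p^{-\Omega(1)}$.
\end{proof}

\end{document}
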